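# The exact distribution of the minimum description length wavelet selector and of its selection path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate minimum description length criterion selects wavelet coefficients by minimizing a log residual sum of squares plus a linear penalty. We ask for the law of the whole sequence of models obtained when the penalty constant varies. For a fixed orthonormal basis and independent Gaussian errors with a common unknown variance, we find this law exactly, for every sample size $N$ and every number $K<N$ of candidate coefficients. Under pure white noise the selected dimension is a Markov jump process, and its distribution is given by a triangular system of one-dimensional integrals. For any signal carried by the candidate coefficients, the law is a Poisson mixture of laws of the same kind. This gives the exact level and power of the associated white noise test, and exact tests of adequacy along the path. We also show that coefficients can enter the model in groups. Under white noise with $K/N\to\gamma\in(0,1)$, the expected frequencies of the group sizes converge to a mixture of Borel laws, and a group of size proportional to $N$ appears if and only if $\gamma>0.9585\ldots$

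*AMS subject classification.* Primary: 62E15. Secondary: 62G10, 62J05.

*Key words and phrases:* Borel distribution, convex minorant, exact distribution, Markov process, minimum description length, model selection.

## 1 Introduction

### 1.1 Outline

To turn a model selection rule into a test, one has to know how often the rule selects each model. Antoniadis, Gijbels and Grégoire (1997) proved consistency of the Approximate Minimum Description Length (AMDL) rule of Saito (1994) for wavelet regression. They obtained a test for white noise by multiplying its penalty by a constant $c$ and rejecting when the selected dimension $\widehat k$ is positive. They left the distribution of $\widehat k$ open. The random walk arguments available for nested models had failed, the exact calculation appeared intractable, and $c$ was calibrated by simulation.

In this paper we ask a larger question. What is the law of the random function $c\mapsto\widehat k$? In particular, do the coefficients enter one at a time as $c$ decreases, and which dimensions can be selected at all? The larger question turns out to be the easier one. The whole path has a density of product form, from which the distribution of $\widehat k$ follows for every $c$. The results apply equally to all-subsets selection by AIC, BIC or GIC in a Gaussian linear model with orthogonal design.

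Several distributional results for selection rules are known. For nested models, Shibata (1976), Woodroofe (1982) and Eubank and Hart (1992) derived limit laws from the fluctuation theory of random walks. Pötscher and Schneider (2011) obtained finite-sample laws for thresholding rules whose variance estimate comes from the full model. In an orthogonal design the coordinates are then selected independently, given that estimate. The AMDL rule re-estimates the variance in each model, which couples all the decisions. Baraud, Giraud and Huet (2009) bounded its risk for dimensions up to order $N/\log^2N$. We know of no exact distribution for this rule.

Some of our ideas have predecessors in other problems. Groeneboom (1989) showed that the location of the maximum of Brownian motion with parabolic drift is a Markov process in the drift parameter. Borel laws and coagulation equations occur for gravitating sticky particles, which are also described by a convex minorant; see Martin and Piasecki (1996) and Giraud (2005). Breiman (1992) singled out the dimensions lying on the convex minorant of the residual sum of squares. Azaïs and De Castro (2022) obtained the joint law of the knots of least angle regression. The construction of independent $p$-values by conditioning along a selection path is due to Fithian, Taylor, Tibshirani and Tibshirani (2015).

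Section 2 describes the geometry of the path, and Section 3 contains the exact distributions. Section 4 applies them to two testing problems and to the set of attainable dimensions. Section 5 discusses limitations. All proofs are in the Appendix.

### 1.2 Regression model and wavelet coefficients

After an orthonormal wavelet transform, the regression data become

$$d_i=\theta_i+\varepsilon_i,\qquad i=1,\ldots,N, \tag{1.1}$$

where the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2/N)$ and $\sigma$ is unknown. We do not need $N$ to be a power of two.

Fix $1\le K<N$ and put $I=\{1,\ldots,K\}$. As in Antoniadis et al. (1997), we assume that $\theta_i=0$ for $i>K$, and a model is a subset $A\subseteq I$. The true model is $A^0=\{i:\theta_i\ne0\}$, of size $k_0$. The appendix of that paper uses a variant in which the at most $K$ retained coefficients may occupy any of the $N$ positions. We call this the case of *free positions*, and treat it in Theorem 3.

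Write

$$X_i=\frac{Nd_i^2}{2\sigma^2},\qquad X(B)=\sum_{i\in B}X_i,\qquad S(A)=\sum_{i\le N,\ i\notin A}X_i .$$

The $X_i$ are almost surely positive and distinct, and we assume this throughout.

## 2 The selection path of the AMDL criterion

The criterion with constant $c>0$ is $1.5\,c\,|A|\log_2N+0.5\,N\log_2\sum_{i\notin A}d_i^2$. Minimizing it amounts to minimizing

$$\log S(A)+t|A|,\qquad t=3c\,(\log N)/N. \tag{2.1}$$

AIC and BIC correspond to $t=2/N$ and $t=(\log N)/N$. Let $\widehat A(t)$ be the smallest minimizer, and let $\widehat k(t)=|\widehat A(t)|$.

The best model of size $k$ consists of the $k$ largest candidates. Call its residual sum $S_k$, and consider the greatest convex minorant of the points $(k,\log S_k)$, $0\le k\le K$. Let its vertices have abscissae $0=D_0<\cdots<D_J=K$, and let its slopes be $-T_1<\cdots<-T_J<0$. With $T_0=\infty$ and $T_{J+1}=0$,

$$\widehat k(t)=D_i\quad\text{for } T_{i+1}\le t<T_i .$$

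The corresponding models form a chain $\emptyset=A_0\subset\cdots\subset A_J=I$. The *group* $B_i=A_i\setminus A_{i-1}$ enters at the *knot* $T_i$. The chain and the knots make up the *selection path*.

For a model $A$, define

$$L(A)=\max_{\emptyset\ne C\subseteq I\setminus A}\frac1{|C|}\log\frac{S(A)}{S(A\cup C)},\qquad U(A)=\min_{\emptyset\ne C\subseteq A}\frac1{|C|}\log\frac{S(A\setminus C)}{S(A)},$$

with $L(I)=0$ and $U(\emptyset)=\infty$. Our first lemma says that a model need only be compared with its subsets and supersets.

**Lemma 1.** *For $t>0$, the model $A$ minimizes (2.1) if and only if $L(A)\le t\le U(A)$.*

Coefficients can enter together only when their sizes are close. To make this precise, put

$$h_{j,l}(t)=\frac{1-e^{-jt}}{1-e^{-lt}},$$

and call a nonempty set $B$ *$t$-balanced* if

$$X(C)\le h_{|C|,|B|}(t)\,X(B)\quad\text{for all }C\subseteq B. \tag{2.2}$$

This condition involves only the proportions $X_i/X(B)$, $i\in B$.

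**Lemma 2.** *Let $\emptyset=A_0\subset\cdots\subset A_J=I$ be any strictly increasing chain. Put $B_i=A_i\setminus A_{i-1}$ and*

$$\tau_i=\frac1{|B_i|}\log\frac{S(A_{i-1})}{S(A_i)} .$$

*This is the chain of the selection path if and only if $\tau_1>\cdots>\tau_J$ and each $B_i$ is $\tau_i$-balanced. In that case $T_i=\tau_i$.*

Lemma 2 contains no condition on the ranks of the coefficients, because the stated conditions force the right ordering. We can therefore avoid order statistics and work with independent gamma variables.

## 3 Distribution results for the AMDL-selector

Let $\beta(\cdot,\cdot)$ denote the beta function. For $0<j<l$, put

$$g_{j,l}=\frac{h_{j,l}^{\,j/2}(1-h_{j,l})^{(l-j)/2}}{\beta\{j/2,(l-j)/2\}},\qquad w_{j,l}(t)=\frac{j}{1-e^{-jt}}-\frac{l-j}{e^{(l-j)t}-1}.$$

Define $v_1=1$ and, for $l\ge2$,

$$v_l(t)=\frac l2\sum_{j=1}^{l-1}\binom lj\int_0^t g_{j,l}(s)\,v_j(s)\,v_{l-j}(s)\,ds. \tag{3.1}$$

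We shall see that $v_l(t)$ is the probability that $l$ given noise coefficients are $t$-balanced. These functions depend on neither $N$ nor $K$. For example, $v_2(t)=(2/\pi)\arcsin\{\tanh(t/2)\}$. For $0\le j<k\le K$ and $l=k-j$, put

$$\rho_{j,k}(t)=\binom{K-j}{l}\,\frac{l\,e^{-l(N-k)t/2}\,(1-e^{-lt})^{l/2-1}}{\beta\{l/2,(N-k)/2\}}\;v_l(t). \tag{3.2}$$

**Theorem 1.** *Suppose that $\theta=0$, and let $0=n_0<\cdots<n_m=K$. Then, for $t_1>\cdots>t_m>0$,*

$$\mathrm{pr}(J=m;\ D_i=n_i,\ T_i\in dt_i,\ 1\le i\le m)=\prod_{i=1}^m\rho_{n_{i-1},n_i}(t_i)\,dt_i. \tag{3.3}$$

As a check, take $N=4$ and $K=2$. Integrating (3.3) gives probability $8/(3\pi)$ that the two coefficients enter separately, and probability $1-8/(3\pi)$ that they enter together.

Now let $r_0=p_K=1$, and define recursively

$$r_k(t)=\sum_{j<k}\int_t^\infty r_j(s)\rho_{j,k}(s)\,ds,\qquad p_j(t)=\sum_{k>j}\int_0^t\rho_{j,k}(s)p_k(s)\,ds. \tag{3.4}$$

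**Corollary 1.** *Suppose that $\theta=0$. For every $t>0$ and $0\le k\le K$,*

$$\mathrm{pr}\{\widehat k(t)=k\}=r_k(t)\,p_k(t). \tag{3.5}$$

*As $t$ decreases, $\widehat k(t)$ is a Markov process. It jumps from $j$ to $k>j$ at rate $\rho_{j,k}(t)p_k(t)/p_j(t)$ whenever $p_j(t)>0$.*

The distribution for all values of the penalty is thus obtained from $3K-1$ functions, each of which is a single integral of those computed before it.

By (3.2), the function $p_j$ for the sizes $(N,K)$ equals the function $p_0$ for the sizes $(N-j,K-j)$. For $j<K$ it is therefore the distribution function of a first knot. It is continuous, and strictly increasing because (3.2) is positive.

We turn to an arbitrary signal. Let $\nu_1,\ldots,\nu_K$ be independent Poisson variables with means $N\theta_i^2/(2\sigma^2)$, and put

$$a(B)=\frac{|B|}2+\sum_{i\in B}\nu_i,\qquad b(A)=\frac{N-|A|}2+\sum_{i\in I\setminus A}\nu_i .$$

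Set $v_B=1$ if $|B|=1$. If $|B|=l\ge2$, set

$$v_B(t)=\sum_{\emptyset\ne C\subsetneq B}\int_0^t\frac{h_{|C|,l}^{\,a(C)}\,(1-h_{|C|,l})^{a(B\setminus C)}}{\beta\{a(C),a(B\setminus C)\}}\;w_{|C|,l}\;v_C\,v_{B\setminus C}\,ds, \tag{3.6}$$

where all functions in the integrand are evaluated at $s$. For disjoint $A,B\subseteq I$ with $|B|=l\ge1$, set

$$\rho_{A,B}(t)=\frac{l\,e^{-l\,b(A\cup B)t}\,(1-e^{-lt})^{a(B)-1}}{\beta\{a(B),b(A\cup B)\}}\;v_B(t). \tag{3.7}$$

Finally, let $r_\emptyset=p_I=1$ and

$$r_A(t)=\sum_{\emptyset\ne B\subseteq A}\int_t^\infty r_{A\setminus B}\,\rho_{A\setminus B,B}\,ds,\qquad p_A(t)=\sum_{\emptyset\ne B\subseteq I\setminus A}\int_0^t\rho_{A,B}\,p_{A\cup B}\,ds .$$

**Theorem 2.** *Let $\theta$ be any vector supported in $I$. The selection path has density*

$$E_\nu\prod_{i=1}^m\rho_{A_{i-1},B_i}(t_i)$$

*at the chain $\emptyset=A_0\subset\cdots\subset A_m=I$ and the knots $t_1>\cdots>t_m>0$. For every $A\subseteq I$ and $t>0$,*

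$$\mathrm{pr}\{\widehat A(t)=A\}=E_\nu\{r_A(t)\,p_A(t)\}. \tag{3.8}$$

The functions $v_A$, $r_A$ and $p_A$ depend on $A$ only through $|A|$ and $A\cap A^0$. Each term of the Poisson mixture therefore requires at most $3\cdot2^{k_0}(K+1)$ functions.

For the true model there is a simpler statement: the comparisons with smaller models and those with larger models are exactly independent.

**Corollary 2.** *If $A^0\subseteq A\subseteq I$, then $L(A)$ is independent of the pair $(U(A),S(A))$ and has distribution function $p_{|A|}$. In particular,*

$$\mathrm{pr}\{\widehat A(t)=A^0\}=\mathrm{pr}\{U(A^0)\ge t\}\;p_{k_0}(t).$$

With free positions, the last group must also exceed all the coefficients that are never selected. Let $\eta$ be the statistic of Cochran (1941) for $N-K$ independent $\chi^2_1$ variables, that is, their maximum divided by their sum. Put $v_1(t,y)=1_{\{y<1\}}$ and, for $l\ge2$,

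$$v_l(t,y)=\sum_{j=1}^{l-1}\binom lj\int_0^t g_{j,l}(s)\,w_{j,l}(s)\,v_j(s)\;v_{l-j}\Big(s,\frac{y}{1-h_{j,l}(s)}\Big)\,ds. \tag{3.9}$$

**Theorem 3.** *Suppose that $\theta=0$ and that (2.1) is minimized over all $A\subseteq\{1,\ldots,N\}$ with $|A|\le K<N$. Then Theorem 1 and Corollary 1 hold after two changes in (3.2). The factor $\binom{K-j}{l}$ becomes $\binom{N-j}{l}$. When $k=K$, the factor $v_l(t)$ becomes $E\,v_l\{t,\eta/(e^{lt}-1)\}$.*

## 4 Applications

### 4.1 Testing for pure white noise

The test of Antoniadis et al. (1997) rejects the hypothesis $\theta=0$ when $\widehat k(t)\ge1$. By (3.5) its level is $1-p_0(t)$. The exact critical constant is therefore

$$c_\alpha=\frac{N\,t_\alpha}{3\log N},\qquad\text{where } p_0(t_\alpha)=1-\alpha .$$

The exact $p$-value is $1-p_0(T_1)$. By (3.8), the power against a signal supported in $I$ is $1-E_\nu\,p_\emptyset(t_\alpha)$.

A rough comparison with their simulations can be made by hand; we do not claim an error bound for it. With free positions, retain only the term $k=1$ in $p_0'=\sum_k\rho_{0,k}p_k$, and replace $p_1$ by $p_0$. This gives

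$$p_0(t)\approx\exp\big[-N\,\mathrm{pr}\{F_{1,N-1}>(N-1)(e^t-1)\}\big].$$

Table 1. Approximate values of $c_\alpha$, with the simulated values of Antoniadis et al. (1997) in parentheses.

| | $N=128$ | $N=256$ |
|---|---|---|
| $\alpha=0.1$ | 0.78 (0.771) | 0.75 (0.751) |
| $\alpha=0.05$ | 0.87 (0.857) | 0.84 (0.809) |

### 4.2 Testing the adequacy of a selected model

After rejecting white noise, one would like to know whether the coefficients not yet selected are pure noise. Define

$$P_i=1-\frac{p_{D_{i-1}}(T_i)}{p_{D_{i-1}}(T_{i-1})},\qquad 1\le i\le J,$$

with $p_0(\infty)=1$. For $i>J$, let the $P_i$ be auxiliary independent uniform variables. None of these quantities involves $\sigma$, and $P_1$ is the $p$-value of Section 4.1. Let $M$ be the first index for which $A_M\supseteq A^0$.

**Theorem 4.** *For any $\theta$ supported in $I$, the variables $P_{M+1},P_{M+2},\ldots$ are independent and uniform on $(0,1)$. They are also independent of the path up to $A_M$.*

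Consider the rule that admits groups until the first $i$ with $P_i>\alpha$. Whatever the signal, it admits $j$ or more groups beyond $A_M$ with probability at most $\alpha^j$. This does not control noise coefficients that enter before the last signal coefficient.

### 4.3 Which dimensions can be selected?

When a group of size $l$ enters, $l-1$ dimensions are skipped, and no value of $c$ selects them. Let $J_l$ be the number of groups of size $l$, and let $Q$ be the size of the largest group.

Write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. For $\gamma\in(0,1)$ and $z\ge0$, put

$$m(z)=1-2\gamma\{z\phi(z)+\bar\Phi(z)\},\qquad \mu(z)=\frac{\gamma z^3\phi(z)}{m(z)} .$$

Define a continuous function $\Lambda$ on $[0,1]$ by $\Lambda\{2\bar\Phi(z)\}=\log m(z)$ and $\Lambda(0)=0$. Let $\mathcal Z$ be the set of $z>0$ such that $\Lambda$ touches its greatest convex minorant at $2\bar\Phi(z)$. Put

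$$\omega=1-\int_{\mathcal Z}2\phi(z)\,dz,\qquad \gamma^*=\frac1{3\phi(1)+2\bar\Phi(1)}=0.9585\ldots$$

**Theorem 5.** *Suppose that $\theta=0$, $N\to\infty$ and $K/N\to\gamma\in(0,1)$. For each $l\ge1$,*

$$\frac{EJ_l}{K}\to\pi_l:=\int_{\mathcal Z}\{1-\mu(z)\}\,\frac{\{l\mu(z)\}^{l-1}e^{-l\mu(z)}}{l!}\;2\phi(z)\,dz. \tag{4.1}$$

*Moreover,*

$$\frac{EJ}K\to\int_{\mathcal Z}\{1-\mu(z)\}\,2\phi(z)\,dz,$$

*and $Q/K\to\omega$ in probability. We have $\omega>0$ if and only if $\gamma>\gamma^*$.*

The middle factor in (4.1) is the Borel distribution, the law of the total progeny of a branching process with Poisson offspring of mean $\mu(z)$. Informally, admitting a coefficient lowers the variance estimate and hence the threshold, which lets in $\mu(z)$ further coefficients on average.

Since $\min\{1,\mu(z)\}\ge\gamma z^3\phi(z)$, the limiting expected proportion of skipped dimensions is at least $2\gamma\int_0^\infty z^3\phi^2(z)\,dz=\gamma/(2\pi)$. For $\gamma>\gamma^*$, a whole interval of about $\omega K$ dimensions is inaccessible. Note that Theorem 5 describes the bulk of the path, where $t$ is of order $1/N$. This is the scale of AIC, below the values used in Section 4.1.

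## 5 Discussion

Two facts produce the exact formulae. The first is deterministic: the conditions on slopes and balance in Lemma 2 imply the ordering of the coefficients. The second is that a sum of independent gamma variables with a common scale is independent of their proportions.

The first fact uses orthogonality, so our results do not cover correlated designs or a search over a library of bases. The second characterizes the gamma family (Lukacs, 1955), so we do not expect a product formula for general error distributions.

Theorem 5 gives only the first-order behaviour of the path. The fluctuations of $J$, and the order of the largest group when $\gamma=\gamma^*$, remain open.

## 6 Appendix: Proofs

**Proof of Lemma 1.**

The inequalities $L(A)\le t\le U(A)$ say that no superset or subset does better than $A$, so they are necessary. Assume that they hold, and let $A'=(A\setminus C)\cup C'$ with $C\subseteq A$ and $C'\subseteq I\setminus A$. Put $x=e^{t|C|}\ge1$ and $y=e^{-t|C'|}\le1$. Then $X(C)\ge(x-1)S(A)$ and $X(C')\le(1-y)S(A)$. Since $(x-1)(1-y)\ge0$,

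$$S(A')=S(A)+X(C)-X(C')\ge(x+y-1)S(A)\ge xy\,S(A).$$

This is the inequality $\log S(A')+t|A'|\ge\log S(A)+t|A|$. □

**Proof of Lemma 2.**

We have $X(B_i)=(1-e^{-|B_i|\tau_i})S(A_{i-1})$. Hence $B_i$ is $\tau_i$-balanced if and only if

$$S(A_{i-1}\cup C)\ge e^{-|C|\tau_i}S(A_{i-1})\quad\text{for all }C\subseteq B_i. \tag{6.1}$$

On the selection path, both $A_{i-1}$ and $A_i$ minimize (2.1) at $t=T_i$. Thus $\tau_i=T_i$ and (6.1) holds, which proves necessity.

Conversely, apply (6.1) with $|C|=1$ and with $|C|=|B_i|-1$. For $j\in B_i$ this gives

$$(e^{\tau_i}-1)S(A_i)\le X_j\le(1-e^{-\tau_i})S(A_{i-1}).$$

Since $e^{\tau_i}-1>\tau_i>\tau_{i+1}>1-e^{-\tau_{i+1}}$, every $X_j$ in $B_i$ exceeds every $X_j$ in $B_{i+1}$. For $|A_{i-1}|\le k\le|A_i|$, the $k$ largest candidates therefore form a set $A_{i-1}\cup C$ with $C\subseteq B_i$.

By (6.1), all the points $(k,\log S_k)$ lie on or above the polygon through the points $(|A_i|,\log S(A_i))$. The vertices of this polygon are among those points, and its slopes $-\tau_i$ increase strictly. It is therefore the greatest convex minorant. □

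**Proof of Theorem 2.**

By the Poisson representation of the noncentral chi-squared law, we may assume that, given $\nu$, the $X_i$ are independent gamma variables of unit scale and shapes $1/2+\nu_i$. Here $\nu_i=0$ for $i>K$. We argue conditionally on $\nu$ and take expectations at the end. We use repeatedly that the proportions of such variables have a Dirichlet law and are independent of their sum.

*Step 1: $v_B(t)$ is the probability that $B$ is $t$-balanced.*

We use induction on $l=|B|$, the case $l=1$ being trivial. For $0<j<l$, differentiation gives

$$h_{j,l}'=h_{j,l}(1-h_{j,l})\,w_{j,l}.$$

The first fraction in $w_{j,l}(t)$ exceeds $1/t$ and the second is below $1/t$. So $h_{j,l}$ increases strictly from $j/l$ to $1$.

Put $W(C)=X(C)/X(B)$. For a nonempty proper subset $C$ of $B$, let

$$\xi_C=\inf\{s>0:W(C)\le h_{|C|,l}(s)\}.$$

Then $B$ is $t$-balanced if and only if $\max_C\xi_C\le t$. We have $\xi_C>0$ exactly when $W(C)>|C|/l$, so the maximum is almost surely positive.

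The maximum is also almost surely attained by a single $C$. Indeed, $\xi_C$ and $\xi_{B\setminus C}$ cannot both be positive. For any other pair $C\ne C'$, the vector $(W(C),W(C'))$ has a planar density, and the relation $\xi_C=\xi_{C'}>0$ confines it to a curve.

It follows that

$$\mathrm{pr}(B\text{ is }t\text{-balanced})=\sum_C\mathrm{pr}(0<\xi_C\le t,\ B\text{ is }\xi_C\text{-balanced}). \tag{6.2}$$

Suppose that $\xi_C=s>0$, and write $j=|C|$ and $q=e^{-s}$. Rescale so that $X(B)=1-q^l$. Then $X(C)=1-q^j$ and $X(B\setminus C)=q^j(1-q^{l-j})$. The set $B$ is $s$-balanced if and only if $X(F)\le1-q^{|F|}$ for all $F\subseteq B$. The sets $C$ and $B\setminus C$ are both $s$-balanced if and only if

$$X(F_1)\le1-q^{|F_1|}\quad(F_1\subseteq C),\qquad X(F_2)\le q^j(1-q^{|F_2|})\quad(F_2\subseteq B\setminus C). \tag{6.3}$$

The conditions (6.3) are those for $B$ with $F=F_1$ and $F=C\cup F_2$. Conversely, since $q^j\le q^{|F_1|}$, adding the two inequalities in (6.3) gives $X(F_1\cup F_2)\le1-q^{|F_1|+|F_2|}$. Thus, when $\xi_C=s$, the set $B$ is $s$-balanced exactly when $C$ and $B\setminus C$ are.

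The variable $W(C)$, the proportions within $C$ and the proportions within $B\setminus C$ are independent. Since $W(C)$ has a beta law, $\xi_C$ has on $(0,\infty)$ the density

$$\frac{h_{j,l}^{\,a(C)}(1-h_{j,l})^{a(B\setminus C)}}{\beta\{a(C),a(B\setminus C)\}}\;w_{j,l}.$$

By the induction hypothesis, (6.2) is therefore (3.6).

*Step 2: the density of the path.*

Fix a chain $A_0\subset\cdots\subset A_m$. Apply the independence property first within each $B_i$. Then apply it to the sums $S(A_{i-1})=X(B_i)+S(A_i)$, for $i=m,\ldots,1$. This shows that the $m$ vectors of proportions within the groups and the $m$ ratios $S(A_i)/S(A_{i-1})$ are mutually independent.

The $i$th ratio has the beta law with parameters $b(A_i)$ and $a(B_i)$. The density of $\tau_i$ is therefore the fraction in (3.7), with $A=A_{i-1}$ and $B=B_i$. Given $\tau_1=t_1,\ldots,\tau_m=t_m$, the groups are balanced independently, with probabilities $v_{B_i}(t_i)$. Lemma 2 now gives the density $\prod_i\rho_{A_{i-1},B_i}(t_i)$ on $t_1>\cdots>t_m>0$.

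*Step 3: the selected model.*

We have $\widehat A(t)=A$ exactly when the chain passes through $A$, the knots leading to $A$ exceed $t$, and the remaining knots are at most $t$. No other constraint links these two parts of the path. Summing and integrating the product density over the first part gives $r_A(t)$, as one sees by separating its last group. The second part gives $p_A(t)$, by separating its first group. This proves (3.8). □

**Proof of Theorem 1 and Corollary 1.**

When $\theta=0$ we have $\nu=0$, and $v_B$ depends only on $l=|B|$. Formula (3.6) becomes (3.1) with $w_{j,l}$ in place of $l/2$. With $q=e^{-t}$,

$$h_{j,l}^{\,j}(1-h_{j,l})^{l-j}=q^{j(l-j)}(1-q^j)^j(1-q^{l-j})^{l-j}(1-q^l)^{-l},$$

so $g_{j,l}=g_{l-j,l}$. Also $w_{j,l}+w_{l-j,l}=l$. Averaging the terms $j$ and $l-j$ gives (3.1). There are $\prod_i\binom{K-n_{i-1}}{n_i-n_{i-1}}$ chains with the prescribed dimensions, and (3.3) follows.

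Step 3 above, applied to (3.3), gives (3.5). On the event $\widehat k(t)=j$, the density is a function of the part of the path above $t$ times a function of the remaining part. The two parts are thus conditionally independent, which is the Markov property. Given this event, with $j<K$, the next knot $s$ and the next dimension $k$ have density $\rho_{j,k}(s)p_k(s)/p_j(t)$ for $s<t$. This gives the stated rates. □

**Proof of Corollary 2.**

The variables $X_i$, $i\notin A$, are gamma with shape $1/2$. Their proportions are therefore independent of $S(A)$ and of $(X_i)_{i\in A}$ jointly. Now $L(A)$ is a function of these proportions, while $U(A)$ is a function of $S(A)$ and $(X_i)_{i\in A}$.

The event $L(A)\le t$ says that nothing is selected in the white noise problem obtained by deleting $A$. Its probability is $p_{|A|}(t)$. For fixed $t$ the minimizer of (2.1) is almost surely unique, so Lemma 1 gives the last assertion. □

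**Proof of Theorem 3.**

Chains now end at an arbitrary set $A_m$ of size $K$, which changes the binomial factors as stated. The proof of Lemma 2 applies with one additional condition, namely

$$\min_{i\in B_m}X_i>\max_{i\notin A_m}X_i .$$

Let $l=|B_m|$, and let $W_{\min}$ be the smallest proportion within $B_m$. Put $\eta=\max_{i\notin A_m}X_i/S(A_m)$. This variable has Cochran's distribution, and it is independent of the ratios and proportions used in Step 2. When $\tau_m=t$ we have $X(B_m)=(e^{lt}-1)S(A_m)$. The additional condition then reads $W_{\min}>\eta/(e^{lt}-1)$.

It remains to show that, for a set $B$ of size $l$,

$$\mathrm{pr}(B\text{ is }t\text{-balanced},\ W_{\min}>y)=v_l(t,y).$$

This is clear for $l=1$. For $l\ge2$, intersect each event in (6.2) with $\{W_{\min}>y\}$. Under (6.3), every $X_i$ in $C$ is at least

$$(1-q^j)-(1-q^{j-1})=q^{j-1}(1-q),$$

and every $X_i$ in $B\setminus C$ is at most $q^j(1-q)$. The minimum therefore lies in $B\setminus C$. So $W_{\min}$ equals $1-h_{j,l}(s)$ times the smallest proportion within $B\setminus C$, and induction gives (3.9).

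The density of the path is again a product, so the proof of Corollary 1 is unchanged. □

**Proof of Theorem 4.**

Let $\mathcal F_i$ be generated by the first $\min(i,J)$ groups and knots, together with $P_1,\ldots,P_i$. Then $M$ is a bounded stopping time.

On the event $M\le i<J$ we have $A_i\supseteq A^0$. The factors (3.7) belonging to later groups then do not involve $\nu$, and they coincide with those for white noise. By Theorem 2,

$$\mathrm{pr}(T_{i+1}\le s\mid\mathcal F_i)=p_{D_i}(s)/p_{D_i}(T_i),\qquad 0<s<T_i .$$

Since $p_{D_i}$ is continuous, $P_{i+1}$ is uniform given $\mathcal F_i$ on this event. The same holds by construction on the event $J\le i$. Decomposing according to the value of $M$, we find that $P_{M+j}$ is uniform given $\mathcal F_{M+j-1}$ for every $j\ge1$. This is the assertion. □

**Proof of Theorem 5.**

*Step 1: the limiting curve.*

Put $\lambda(z)=z^2/m(z)$. From $m'(z)=2\gamma z^2\phi(z)$ we obtain

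$$\Lambda'\{2\bar\Phi(z)\}=-\gamma\lambda(z),\qquad \frac{\lambda'(z)}{\lambda(z)}=\frac{2\{1-\mu(z)\}}z. \tag{6.4}$$

So $\Lambda''$ has the sign of $1-\mu$. Next, $m(1-\mu)=1-\gamma\psi$, where

$$\psi(z)=(z^3+2z)\phi(z)+2\bar\Phi(z),\qquad \psi'(z)=z^2(1-z^2)\phi(z).$$

The function $\psi$ increases from $\psi(0)=1$ to $\psi(1)=1/\gamma^*$, and then decreases to $0$.

If $\gamma\le\gamma^*$, the function $\Lambda$ is strictly convex. Hence $\mathcal Z=(0,\infty)$ and $\omega=0$.

If $\gamma>\gamma^*$, then $\Lambda$ is strictly concave on one interior interval and strictly convex on either side. Its slopes at $0$ and $1$ are $-\infty$ and $0$, while every chord has a finite negative slope. It therefore lies strictly above its convex minorant on a single interval, whose endpoints are interior points with a common tangent. This interval has length $\omega>0$.

In both cases $\mu<1$ on $\mathcal Z$, apart from finitely many points. Also $\lambda$ maps $\mathcal Z$ increasingly onto $(0,\infty)$. For all $u>0$ with at most one exception, $\Lambda(x)+\gamma ux$ has the unique minimizer $x=2\bar\Phi(z)$, where $z\in\mathcal Z$ and $\lambda(z)=u$.

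Apply the law of large numbers to the number and the sum of the $X_i$, $i\in I$, that exceed $z^2/2$. Together with the monotonicity of $S_k$ and the bound $m\ge1-\gamma$, this gives

$$\max_{0\le k\le K}\big|\log(2S_k/N)-\Lambda(k/K)\big|\to0\quad\text{in probability}. \tag{6.5}$$

The convex minorants then converge uniformly as well. With probability tending to one, no $D_i/K$ falls in a given compact set on which $\Lambda$ exceeds its minorant. Hence

$$\mathrm{pr}(Q/K\ge\omega-\delta)\to1\quad\text{for every }\delta>0. \tag{6.6}$$

*Step 2: an exact formula for $EJ_l$.*

By Theorem 1,

$$EJ_l=\sum_{j=0}^{K-l}\int_0^\infty r_j(t)\,\rho_{j,j+l}(t)\,p_{j+l}(t)\,dt .$$

Fix $t$. For a set $A$ of size $j$, let

$$f_j(s)=\mathrm{pr}\{X(C)\ge(e^{t|C|}-1)s\ \text{ for all }C\subseteq A\}.$$

Write $G_b$ for a gamma variable of shape $b$, and take $b=(N-j-l)/2$. Lemma 1, Corollary 2 and (3.5) give

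$$r_j(t)=\binom KjEf_j(G_{b+l/2})=\binom Kj\frac{\Gamma(b)}{\Gamma(b+l/2)}\,E\{G_b^{l/2}f_j(G_b)\}.$$

Let $\widetilde k$ and $\widetilde S$ be the dimension and the residual sum of the model selected at $t$ in a white noise problem of sizes $(N-l,K-l)$. The same results give

$$E\big(\widetilde S^{\,l/2};\ \widetilde k=j\big)=\binom{K-l}jE\{G_b^{l/2}f_j(G_b)\}\;p_{j+l}(t).$$

Substituting (3.2), and using $\binom Kj\binom{K-j}l=\binom Kl\binom{K-l}j$, we obtain

$$EJ_l=\binom Kl\int_0^\infty\frac{l\,(1-e^{-lt})^{l/2-1}v_l(t)}{\Gamma(l/2)}\;E\Big\{\widetilde S^{\,l/2}e^{-lt(N-l-\widetilde k)/2}\Big\}\,dt. \tag{6.7}$$

*Step 3: a lower bound.*

As $t\to0$, we have $h_{j,l}(t)=j/l+j(l-j)t/(2l)+O(t^2)$. Write the proportions in (2.2) as $1/l+ty_i/l$. The balanced region then converges to the polytope

$$\Big\{y:\ \sum_iy_i=0,\quad \sum_{i\in C}y_i\le|C|(l-|C|)/2\ \text{ for all }C\Big\}.$$

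This is a translate of the regular permutohedron, whose volume in the first $l-1$ coordinates is $l^{l-2}$ (Postnikov, 2009, Section 2). The Dirichlet density at the centre of the simplex is $\Gamma(l/2)\pi^{-l/2}l^{l/2}$. Therefore

$$v_l(t)\sim\Gamma(l/2)\,\pi^{-l/2}\,l^{l/2-1}\,t^{l-1}\qquad(t\to0). \tag{6.8}$$

In (6.7) put $t=u/N$, and let $z\in\mathcal Z$ solve $\lambda(z)=u$. By Step 1, applied to the sizes $(N-l,K-l)$, for almost every $u$ we have

$$\widetilde k/N\to2\gamma\bar\Phi(z),\qquad \widetilde S/N\to m(z)/2\qquad\text{in probability}.$$

Fatou's lemma and (6.8) give

$$\liminf\frac{EJ_l}N\ge\frac{l^{l-1}}{l!}\int_0^\infty\Big[\gamma\,u^{3/2}\Big\{\frac{m(z)}{2\pi}\Big\}^{1/2}e^{-u\{1-2\gamma\bar\Phi(z)\}/2}\Big]^l\,\frac{du}{u^2}.$$

Now $u^{3/2}m^{1/2}=z^3/m$ and $u(1-2\gamma\bar\Phi)/2=z^2/2+\mu$. The expression in square brackets is thus $\mu e^{-\mu}$. By (6.4),

$$\frac{du}{u^2}=\frac{1-\mu}{\mu}\,2\gamma\phi\,dz .$$

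We conclude that $\liminf EJ_l/K\ge\pi_l$.

*Step 4: the matching upper bound.*

For $0<\mu<1$, the Borel distribution has total mass $1$ and mean $1/(1-\mu)$. Hence

$$\sum_l\pi_l=\int_{\mathcal Z}(1-\mu)\,2\phi\,dz,\qquad \sum_ll\pi_l=1-\omega .$$

Put $Y_n=\sum_{l\le n}lJ_l/K$. Since $\sum_llJ_l=K$, relation (6.6) gives $\limsup EY_n\le1-\omega$ for every fixed $n$. For $l\le n$, Step 3 then yields

$$\limsup\frac{l\,EJ_l}K\le1-\omega-\sum_{j\le n,\ j\ne l}j\pi_j .$$

The right-hand side tends to $l\pi_l$ as $n\to\infty$, which proves (4.1). The limit of $EJ/K$ follows because $\sum_{l>n}J_l\le K/n$.

Finally, $Q/K\le1-Y_n+n/K$ for every $n$, so $\limsup EQ/K\le\omega$. Together with (6.6), this gives $Q/K\to\omega$ in probability. □
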